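\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

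\begin{document}

\title{Nonlinear Non-Contrastive Learning\\ Is Not Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fleissner, Esser and Ghoshdastidar asked whether the common losses of self-supervised learning (SSL) arise as maximum likelihood estimates (MLEs), and gave a model for one loss with a linear encoder. We study their question for unrestricted encoders, bounded inputs and infinite data, and prove two theorems. First, VICReg, whitening and the other spectral losses have no nontrivial model: if the MLE of a model reproduces their representation on an open set of densities, even up to an affine map, then the model contains that entire set. Nothing is assumed about the dimension or smoothness of the model. Second, consider alignment with any smooth regularizer of the embedding distribution. If a nontrivial model reproduces a nondegenerate solution and fits the input marginal, then that solution is, up to a linear map, a critical point of InfoNCE with a learned offset. This last loss is itself a likelihood.
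\end{abstract}

\begin{IEEEkeywords}
Self-supervised learning, Maximum likelihood, Spectral embedding
\end{IEEEkeywords}

\section{Introduction}

Self-supervised learning trains an encoder $f$ on positive pairs $(x,y)$, such as two crops of one image. The loss pulls $f(x)$ and $f(y)$ together, and a regularizer keeps $f$ from collapsing. A standard way to understand a loss is to find the statistical model for which it computes the MLE. The model then says what the loss assumes about the data, and it supplies a likelihood for Bayesian inference. We recall how far this approach has come.

\textbf{Supervised learning.} Least squares is the MLE under Gaussian noise, and cross-entropy is the MLE of a softmax model. Both statements hold for every class of predictors, including the class of all functions.

\textbf{Unsupervised learning.} PCA, canonical correlation analysis and slow feature analysis have Gaussian latent variable models \cite{tipping,bach,turner}. In all three, the encoder is linear in a fixed set of features.

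\textbf{Self-supervised learning.} Fleissner, Esser and Ghoshdastidar \cite{source} found a Gaussian model whose MLE minimizes $\sum_i\|W^\top(x_i-y_i)\|^2$ over orthonormal $W$. They asked whether the losses used in practice also come from natural models. Those losses act on very flexible encoders $f$ with values in $\bbR^k$, and they regularize the distribution of the output. Many have the form
\begin{equation}\label{eq:vic}
\calL(f)=\E\|f(x)-f(y)\|^2+\Phi\big(\operatorname{Cov}f(x)\big).
\end{equation}
Examples are VICReg \cite{vicreg}, whitening \cite{wmse} and log-determinant regularization \cite{corinfomax}. One model always reproduces them, namely the \emph{saturated} model of all distributions, whose MLE just returns the data distribution. It assumes nothing and so explains nothing. The question is therefore the following.
\begin{quote}
\emph{When the encoder is unrestricted, which SSL losses compute the MLE of a model that is not saturated?}
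\end{quote}

We show that no loss of the form \eqref{eq:vic} does, as long as it avoids collapse (Theorem~\ref{thm:main}). The result covers models with arbitrary latent variables and infinitely many nuisance parameters. We then allow any smooth regularizer of the embedding distribution. Among nondegenerate solutions and models that fit the input marginal, only InfoNCE with a learned offset survives (Theorem~\ref{thm:nce}).

Both proofs rest on one mechanism. Tilt the augmentation distribution of a single input by $e^{s\cdot f(y)}$. If a nontrivial model exists, the embedding of that input must move \emph{linearly} in $s$. Under InfoNCE it does. Under \eqref{eq:vic} it follows the tilted mean of $f(y)$, which is not linear.

\section{Probabilistic Models for Positive Pairs}\label{sec:model}

Inputs lie in $\X=[0,1]^d$, and the two views are exchangeable. Let $\calC$ be the space of symmetric continuous functions on $\X^2$ with the supremum norm. Let $\calP\subset\calC$ be the set of strictly positive probability densities. For $p\in\calP$, write $\mu_p$ for the marginal density and
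\[
K_pf(x)=\E_p[f(y)\mid x].
\]
A \emph{model} $\calM$ is any set of probability distributions on $\X^2$. An \emph{MLE for $p$} is a minimizer of $\KL(p\|q)$ over $q\in\calM$. This is the population version of maximum likelihood for data drawn from $p$ \cite{white}.

\begin{definition}\label{def:rec}
Let $T$ be a map defined on an open set $\calU\subset\calP$. The model $\calM$ \emph{recovers $T$ on $\calU$} if every $p\in\calU$ has an MLE $q\in\calU$ with $T(q)=T(p)$.
\end{definition}

The definition covers every way of reading an encoder off the fitted parameters. Suppose a family $q_\vartheta$ comes with a read-out $\tau(\vartheta)$ that equals $T(p)$ whenever $\vartheta$ maximizes the likelihood for $p\in\calU$. Taking $p=q_\vartheta$ shows that $\tau(\vartheta)=T(q_\vartheta)$ for all $q_\vartheta\in\calU$. As with least squares and PCA, agreement is required whether or not $p$ lies in the model. Replacing $\calM$ by $\calM\cap\calU$ preserves recovery, so we assume $\calM\subset\calU$ in the proofs.

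Two examples show that small models can reproduce unrestricted encoders.
\begin{enumerate}
\item \emph{Reconstruction.} Consider the densities $\exp\{g(x)\cdot y+g(y)\cdot x+a(x)+a(y)\}$ with $g,a$ continuous. The likelihood equations give $\E_q[y\mid x]=\E_p[y\mid x]$. Hence an MLE reproduces the minimizer of $\E\|y-f(x)\|^2$.
\item \emph{Contrastive learning.} Consider the association model \cite{goodman} of densities
\begin{equation}\label{eq:rc}
\exp\{f(x)\cdot f(y)+a(x)+a(y)\}.
\end{equation}
It corresponds to InfoNCE \cite{oord} with a learned offset $b$,
\begin{equation}\label{eq:nce}
\begin{split}
\calL_{\rm NCE}(f,b)={}&-\E_p[f(x)\cdot f(y)+b(y)]\\
&+\E_{x\sim\mu_p}\log\E_{y\sim\mu_p}e^{f(x)\cdot f(y)+b(y)}.
\end{split}
\end{equation}
\end{enumerate}

The second correspondence is known in substance \cite{shi,aitchison}.

\begin{proposition}\label{prop:nce}
Let $f,a,b$ range over continuous functions. An encoder $f$ occurs in an MLE of \eqref{eq:rc} if and only if it occurs in a minimizer of \eqref{eq:nce}.
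\end{proposition}

\begin{proof}
Consider densities $q=\exp\{f(x)\cdot f(y)+a_1(x)+a_2(y)\}$ with $a_2=b+\log\mu_p$. The best $a_1$ gives $x$ the marginal $\mu_p$, and then $\KL(p\|q)=\calL_{\rm NCE}(f,b)+\KL(p\|\mu_p\otimes\mu_p)$. Replacing $a_1,a_2$ by their average and renormalizing does not increase $\KL(p\|q)$, by the symmetry of $p$ and Cauchy--Schwarz.
\end{proof}

We turn to non-contrastive losses. The operator $K_p$ is compact and self-adjoint on $L^2(\mu_p)$. List its positive eigenvalues as $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Fix $k\ge1$ and let $\calG_k\subset\calP$ be the open set where $\lambda_k>\lambda_{k+1}$. For $p\in\calG_k$, let
\[
V(p)=\text{the span of the eigenfunctions for }\lambda_0,\dots,\lambda_k .
\]
It is well known that such losses learn $V(p)$ \cite{haochen,balestriero,zhai}. We include a version that allows any $\Phi$. Let $\Sigma_0$ be the covariance of $f(x)$ and $\Sigma_1$ the cross-covariance of $f(x)$ and $f(y)$.

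\begin{lemma}\label{lem:loss}
Let $p\in\calG_k$. Suppose $f$ minimizes \eqref{eq:vic} and $\Sigma_0\succ0$, or $f$ minimizes $\Phi(\Sigma_1)+\Tr\Sigma_0$ and $\Sigma_1\succ0$, with finite loss. Then $1,f_1,\dots,f_k$ span $V(p)$.
\end{lemma}

\begin{proof}
Center $f$ and write $f=A\tilde f$, where $A$ is invertible and $\tilde f$ has covariance $I$ and cross-covariance $\diag(\gamma_1\ge\dots\ge\gamma_k)$. By the min-max principle, $\gamma_i\le\lambda_i$. Because of the gap, equality for all $i$ forces $1,\tilde f_1,\dots,\tilde f_k$ to span $V(p)$. Suppose some inequality is strict, and let $F$ collect orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_k$. In the first case, $AF$ has the same $\Sigma_0$ and a smaller alignment term $2\Tr(\Sigma_0-\Sigma_1)$. In the second, $A\diag(\sqrt{\gamma_i/\lambda_i})F$ has the same $\Sigma_1$ and a smaller $\Tr\Sigma_0$.
\end{proof}

Thus $V(p)$ is the space of linear probes of the learned encoder, and recovering $V$ means recovering the encoder up to an affine map. Whitening and log-determinant losses force $\Sigma_0\succ0$ on all of $\calG_k$. The VICReg penalty vanishes at $I$ and is at least some $\delta>0$ on singular matrices, so $\Sigma_0\succ0$ whenever $2\sum_{i\le k}(1-\lambda_i)<\delta$. The second case includes the covariance form of Barlow Twins \cite{bt} with a penalty on the output variance.

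\section{Maximum Likelihood Estimates}\label{sec:main}

We first show that likelihood equations force a model to be invariant under certain flows. For $u\in\calC$ put $q_u=e^u/\int e^u$, and let $\tM=\{u:q_u\in\calM\}$. A \emph{field} is a smooth map $Z$ from an open subset of $\{u:q_u\in\calU\}$ to $\calC$ that depends only on $q_u$. It is \emph{tangent} if the local flow of $\dot u=Z(u)$ preserves $\tM$.

\begin{lemma}\label{lem:flow}
Suppose every $p\in\calU$ has an MLE. Then $D(p)=\min_{q\in\calM}\KL(p\|q)$ is continuous. If a dense set of $p$ in the domain of a field $Z$ have an MLE $q$ with $\int(p-q)Z(p)=0$, then $Z$ is tangent.
\end{lemma}

\begin{proof}
Let $q$ be an MLE for $p$, let $p'=p(1+\xi)\in\calU$, and put $\delta=\|\xi\|_\infty$. Then
\begin{align*}
\KL(p'\|q)={}&\KL(p'\|p)+\KL(p\|q)+\int\xi\,(p-q)\\
&+\int\xi\,\big(p\log(p/q)-p+q\big).
\end{align*}
The last bracket is nonnegative and integrates to $D(p)$. Also $\KL(p'\|p)\le\delta^2$. Hence
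\[
D(p')\le(1+\delta)D(p)+\delta^2+\int\xi\,(p-q).
\]
The integral is at most $2\delta$, which gives continuity. The flow moves $p$ to $p_t=p(1+\xi)$ with $\xi=t(Z-\E_pZ)+O(t^2)$. Therefore
\[
D(p_t)\le(1+c|t|)D(p)+ct^2
\]
on the dense set, with $c$ locally uniform. By continuity this holds for all $p$ in the domain. Gronwall's inequality shows that the flow preserves $\{D=0\}$, which equals $\calM$.
\end{proof}

Call $R\in\calC$ a \emph{normal} at $u\in\tM$ if $\int R\,\gamma'(0)=0$ for every $C^1$ curve $\gamma$ in $\tM$ with $\gamma(0)=u$. If $q$ is an MLE for $p$, then $\log q$ maximizes $\int pu-\log\int e^u$ on $\tM$. So \emph{the residual $p-q$ is a normal at $\log q$}. We will show that it vanishes.

A tangent field is \emph{admissible} if the transpose $DZ(u)^*$ of its derivative, for the pairing $\int R\xi$, is a bounded operator on $\calC$ that depends continuously on $u$.

\begin{lemma}\label{lem:normal}
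Let $R$ be a normal at $u$, let $Z$ be admissible with flow $u_s$, and let $Z'$ be tangent. Then:
\begin{enumerate}
\item[(a)] $\int R\,Z'=0$.
\item[(b)] The solution of $\dot R_s=-DZ(u_s)^*R_s$, $R_0=R$, is a normal at $u_s$.
\item[(c)] $\int R\;DZ[Z']=\int R\;DZ'[Z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use the flow line of $Z'$. For (b), pull a curve through $u_s$ back along the flow. Its velocity solves $\dot\xi_s=DZ(u_s)\xi_s$, so $\int R_s\xi_s$ is constant, and it vanishes at $s=0$. For (c), differentiate $\int R_sZ'(u_s)=0$.
\end{proof}

The constant fields $a(x)+a(y)$, with $a$ continuous, are called \emph{reweightings}. If they are tangent, they are admissible, and (b) leaves $R$ unchanged.

The following notation refers to a pair $(u,R)$. We write $q,\mu,K,V$ for the objects attached to $q_u$, and $\E_x$ for expectation over $y$ given $x$. Inner products and adjoints of operators on functions of $x$ are taken in $L^2(\mu)$. Let $\Pi$ be the orthogonal projection onto $V$, and put $\hat g=g-\Pi g$. Finally,
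\begin{gather*}
\sR f(x)=\frac1{\mu(x)}\int R(x,y)f(y)\,dy,\\
\rho=\sR1,\qquad S=\sR-\rho K .
\end{gather*}
The operator $\sR$ is self-adjoint. \emph{For the rest of this section, $\calM$ recovers $V$ on an open set $\calU\subset\calG_k$.}

\begin{lemma}\label{lem:first}
(a) Let $f\in V$ and $g\perp V$ be continuous functions that depend smoothly on $q_u$. Then the field
\[
g(x)\big(f(y)-Kf(x)\big)+g(y)\big(f(x)-Kf(y)\big)
\]
is tangent. Every normal satisfies $SV\subset V$.

(b) Let $p\in\calU$ be a polynomial, $q$ its MLE and $R=p-q$. Then $\rho=0$ or $SV=0$. In the latter case $K_p=K_q$ on $V$.
\end{lemma}

\begin{proof}
Take any $p\in\calU$, an MLE $q$ as in Definition~\ref{def:rec}, and $R=p-q$. For $0<t<1$, the log-likelihood for $p_t=q+tR$ is a mixture of those for $q$ and $p$, so $q$ is the unique MLE for $p_t$. Hence $V(p_t)=V$ for small $t>0$. Now
\[
K_{p_t}=K+\frac{t}{1+t\rho}\,S .
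\]
Expanding in $t$ gives $\rho^jSf\in V$ for all $f\in V$ and $j\ge0$. By polynomial approximation, $Sf/(1+\rho)^2\in V$.

The field in (a), evaluated at $p$, has mean zero under $p$. Since $\mu_p=(1+\rho)\mu_q$, its mean under $q$ is
\[
2\int\mu_q\,g\,(K_q-K_p)f=-2\int\mu_p\,g\,\frac{Sf}{(1+\rho)^2}=0 .
\]
So it is tangent by Lemma~\ref{lem:flow}. For any normal, Lemma~\ref{lem:normal}(a) then gives $\ip{g}{Sf}=0$, that is, $SV\subset V$.

If $p$ is a polynomial, then $V=K_pV$ consists of rational functions. Suppose $Sf\neq0$ for some $f\in V$. Then $Sf$ is nonzero on a dense set. The functions $\rho^jSf$ are linearly dependent, so $\rho$ takes finitely many values. Since $\rho$ is continuous with mean zero, $\rho=0$. The last claim follows from the formula for $K_{p_t}$ at $t=1$.
\end{proof}

We now apply Lemma~\ref{lem:normal}(c) to these fields. Work in a small ball of $u$ on which $\lambda=\lambda_1$ is simple. There $\lambda$, a unit eigenfunction $\varphi$, and $\Pi$ depend smoothly on $u$ \cite{kato}. Let $N$ be the inverse of $K-\lambda$ on $\varphi^\perp$, with $N\varphi=0$. The identity
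\[
(\omega-K)^{-1}=\omega^{-1}+\omega^{-2}K+\omega^{-2}K(\omega-K)^{-1}K
\]
shows that the resolvents and $N$ are bounded on both $L^1$ and $C(\X)$, and that $\Pi$ has a bounded continuous kernel. These bounds are uniform on the ball. Define
\begin{align*}
e(x,y)&=\varphi(y)-\lambda\varphi(x),\\
\psi_a(x,y)&=a(x)e(x,y)+a(y)e(y,x),\\
Ga(x)&=\E_x[\psi_a(x,y)\,e(x,y)],
\end{align*}
and put $B=\rho+SN$. The operator $G$ is self-adjoint, since $2\ip{a'}{Ga}=\E_q[\psi_a\psi_{a'}]$. For fixed $g\in C(\X)$, the field $Z_g=\psi_{\hat g}$ is tangent by Lemma~\ref{lem:first}.

\begin{lemma}\label{lem:second}
The fields $Z_g$ are admissible. Let $R$ be a normal and $\theta=S\varphi$. Then
\begin{equation}\label{eq:adj}
DZ_g^*R=-q\,\psi_{B^*\hat g}+\kappa_g,
\end{equation}
where $\|\kappa_g\|_r\le c\|\theta\|_\infty\|g\|_r$ for $r=1,\infty$. For $h\in C(\X)$,
\begin{equation}\label{eq:comm}
\big\|(I-\Pi)(GB^*-BG)\hat h\big\|_\infty\le c\|\theta\|_\infty\|h\|_\infty .
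\end{equation}
The constant $c$ is uniform on the ball.
\end{lemma}

\begin{proof}
Write $\delta$ for the derivative in a direction $\xi\in\calC$. Then $\delta Kf(x)=\E_x[\xi\,(f(y)-Kf(x))]$. With $b(x)=\E_x[\xi e]$, we have $\delta\lambda=\ip b\varphi$ and
\[
(K-\lambda)\delta\varphi=\delta\lambda\,\varphi-b,\qquad \delta\varphi=-Nb+c_\xi\varphi,
\]
where $c_\xi=-\frac12\int\varphi^2\delta\mu$. Since $\sR-\lambda\rho=S+\rho(K-\lambda)$, any $R\in\calC$ satisfies
\begin{align*}
&\tfrac12\int R\,DZ_g[\xi]\\
&\quad=\ip{\delta\hat g}{\theta}+\ip{\hat g}{(\sR-\lambda\rho)\delta\varphi-\delta\lambda\,\rho\varphi}\\
&\quad=-\ip{\delta\Pi\,g}{\theta}-\ip{\hat g}{Bb}+c_\xi\ip{\hat g}{\theta}.
\end{align*}
The middle term equals $-\frac12\int q\,\xi\,\psi_{B^*\hat g}$. For the first, put $g_\omega=(\omega-K)^{-1}g$ and define $\theta_\omega$ likewise. Differentiating the contour integral for $\Pi$ gives
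\[
\ip{\delta\Pi\,g}{\theta}=\oint\E_q\big[\xi\,\theta_\omega(x)\big(g_\omega(y)-Kg_\omega(x)\big)\big]\frac{d\omega}{2\pi i}.
\]
Each of the three terms is thus the integral of $\xi$ against a continuous function, which is bounded linear in $R$ and continuous in $u$. This proves admissibility. If $R$ is a normal, then $\theta\in V$ and the last term vanishes. The first term defines $\kappa_g$, and the resolvent bounds give its estimates.

Insert \eqref{eq:adj} into Lemma~\ref{lem:normal}(c) for $Z_g$ and $Z_h$. This gives
\[
2\ip{\hat g}{(GB^*-BG)\hat h}=\int(\kappa_hZ_g-\kappa_gZ_h).
\]
The right side is at most $c\|\theta\|_\infty\|h\|_\infty\|g\|_1$ in absolute value. Since $g$ is arbitrary, \eqref{eq:comm} follows.
\end{proof}

The key step is to follow a flow that is concentrated near one input $x_0$. It changes the conditional distribution at $x_0$ by a finite amount and leaves the rest almost unchanged. A \emph{bump} is a family of continuous functions $g=g_\varepsilon$ with $0\le g\le1$ and $g(x_0)=1$, whose supports shrink to $x_0$ as $\varepsilon\to0$. Let $\E^s$ denote expectation under the density proportional to $q(x_0,y)e^{s\varphi(y)}$, and put $m(s)=\E^s\varphi$.

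\begin{lemma}\label{lem:test}
Let $R$ be a normal at $u$, where $\lambda_1$ is simple, and suppose $S\varphi=0$. Fix $x_0\in\X$. For continuous $h\perp V$, put $v=B^*h-\rho(x_0)h$. There is $f\in V$ such that
\begin{equation}\label{eq:test}
\begin{split}
&\frac{d}{ds}\E^s\Big[v\,\Big(\frac{m(s)}\lambda-\lambda\varphi\Big)\Big]\\
&\quad=\E^sf+\alpha\Big(\frac{m'(s)}\lambda Sh(x_0)+SNGh(x_0)\Big)
\end{split}
\end{equation}
holds with $\alpha=1$, on an interval around $s=0$ that does not depend on $h$. If reweightings are tangent, \eqref{eq:test} holds with the same $f$ for all $\alpha$ near $1$.
\end{lemma}

\begin{proof}
Let $g$ be a bump and transport $(u,R)$ along $Z_g$ to $(u_s,R_s)$. A subscript $s$ marks objects at this pair. The bounds on $Z_g$ and its derivative depend on $g$ only through $\|g\|_\infty$. So for $|s|\le s_0$, with $s_0$ independent of $\varepsilon$, the flow stays in the ball and $R_s$ stays bounded. All functions below are therefore uniformly bounded. Limits are as $\varepsilon\to0$, uniformly in $s$.

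\emph{Away from $x_0$.} Since $\Pi_s$ and $S_s^*$ have bounded kernels and $\|g\|_1\to0$, we have
\begin{equation}\label{eq:loc}
\hat g=g+o(1),\qquad B_s^*\hat g=\rho_sg+o(1)
\end{equation}
uniformly on $\X$. By \eqref{eq:adj}, $\dot u_s$ and $\dot R_s$ tend to $0$ in $L^1(\X^2)$. Hence $u_s\to u$ and $R_s\to R$ in $L^2(\X^2)$. It follows that $K_s\to K$ and $S_s\to S$ in operator norm on $L^2$, and so $\lambda_s,\varphi_s,\Pi_s,N_s$ converge too. The operators $G_s,B_s,B_s^*$ converge strongly. In particular,
\[
v_s=B_s^*\hat h-\rho_s(x_0)\hat h,\qquad Y_s=(G_sB_s^*-B_sG_s)\hat h
\]
converge in $L^2$ to their values $v,Y$ at $s=0$, once we know that $\rho_s(x_0)\to\rho(x_0)$. Also $\theta_s\to0$ in $L^2$. Since $\theta_s=\Pi_s\theta_s$, in fact $\theta_s\to0$ uniformly.

\emph{At $x_0$.} By \eqref{eq:adj} and \eqref{eq:loc}, the rows at $x_0$ satisfy
\[
\dot u_s=e_s,\qquad \dot q_s=q_se_s,\qquad \dot R_s=\rho_s(x_0)\,q_se_s
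\]
up to $o(1)$ in $L^1(dy)$. Here we used that $\int e^{u_s}$ is constant, because $Z_g$ has mean zero. The row $q_se_s$ integrates to zero in $y$. So $\mu_s(x_0)$ and $\rho_s(x_0)$ are constant in $s$ up to $o(1)$, and then so is the row of $R_s-\rho_s(x_0)q_s$. Moreover, $e_s(x_0,\cdot)$ equals $\varphi$ plus a constant, up to $o(1)$. Thus, for any bounded family $a_s\to a$ in $L^2$,
\begin{equation}\label{eq:row}
K_sa_s(x_0)\to\E^sa,\qquad S_sa_s(x_0)\to\alpha\,Sa(x_0),
\end{equation}
with $\alpha=1$. In particular $\varphi_s(x_0)\to m(s)/\lambda$.

If reweightings are tangent, every normal has $\rho=0$ by Lemma~\ref{lem:normal}(a). We may then add $-(\log\alpha)(g(x)+g(y))$ to $u_s$ and keep $R_s$. In the limit this divides $\mu_s(x_0)$ by $\alpha$. It changes neither the $L^2$ limits nor the conditional distribution at $x_0$. So \eqref{eq:row} holds for any $\alpha$ near $1$.

\emph{Evaluation.} By \eqref{eq:comm}, $Y_s(x_0)=\Pi_sY_s(x_0)+o(1)$. Write $\Pi_sY_s=K_sf_s$ with $f_s\in V_s$. Then $f_s\to f$, where $f\in V$ solves $Kf=\Pi Y$ and does not depend on $s$ or $\alpha$. So $Y_s(x_0)\to\E^sf$.

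We now compute the same limit directly. At any normal, $S^*\hat h\perp\varphi$ and $S^*=\sR-K\rho$. Therefore
\[
(K-\lambda)B^*\hat h=\sR\hat h-\lambda\rho\hat h=S\hat h+\rho\,(K-\lambda)\hat h .
\]
At $x_0$ this reads $\lambda_sv_s(x_0)=K_sv_s(x_0)-S_s\hat h(x_0)$. Also $Y_s(x_0)=G_sv_s(x_0)-S_sN_sG_s\hat h(x_0)$. The variance of $\varphi$ under $\E^s$ is $m'$, so by \eqref{eq:row} the limit of $Y_s(x_0)$ is
\begin{align*}
&\frac{m'}{\lambda}\big(\E^sv-\alpha Sh(x_0)\big)-\alpha SNGh(x_0)\\
&\qquad+\E^s\Big[v\,(\varphi-m)\Big(\frac m\lambda-\lambda\varphi\Big)\Big].
\end{align*}
The two terms containing $v$ add up to the derivative in \eqref{eq:test}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d,k\ge1$ and let $\calU\subset\calG_k$ be open. If a model $\calM$ recovers $V$ on $\calU$, then $\calM$ contains all of $\calU$.
\end{theorem}

\begin{proof}
Call $p\in\calU$ \emph{good} if it is a polynomial and $\lambda_1$ is simple. Good densities are dense. Indeed, adding a small positive multiple of $(\mu\varphi)(x)(\mu\varphi)(y)$, for an eigenfunction $\varphi$ of $\lambda_1$, makes $\lambda_1$ simple, and simplicity survives polynomial approximation. Fix a good $p$, its MLE $q$, and the normal $R=p-q$ at $u=\log q$.

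\emph{Step 1: $\rho=0$.} By Lemma~\ref{lem:first}(b) we may assume $SV=0$, so that $K_p=K_q$ on $V$. Then $\lambda_1$ is simple for $q$, and $\varphi$ is a nonconstant rational function. In particular, its level sets have measure zero.

Apply Lemma~\ref{lem:test} at a point $x_0$ where $\rho$ is largest. With $n(s)=\E^sv$ we have $\E^s[v\varphi]=n'+mn$. So \eqref{eq:test} says that
\[
\big((\lambda^{-1}-\lambda)\,mn-\lambda n'\big)'
\]
lies in the span of $m'$ and the functions $s\mapsto\E^sf$, $f\in V$. This span is finite-dimensional and does not depend on $h$. A second-order linear differential operator has a two-dimensional kernel, so the linear map $h\mapsto n$ has finite rank.

Let $P$ be conditional expectation given $\varphi(y)$ under $q(y\mid x_0)$. By uniqueness of Laplace transforms, $n=0$ implies $Pv=0$. Hence
\[
h\mapsto Pv=P\big[(\rho-\rho(x_0))h\big]+PNS^*h
\]
has finite rank on the continuous $h\perp V$, and therefore on $L^2$. Since $S^*$ is compact, so is $h\mapsto P[(\rho-\rho(x_0))h]$. On functions of $\varphi$, this operator is multiplication by $P[\rho-\rho(x_0)]$. The law of $\varphi$ has no atoms, and a compact multiplication operator on an atomless space is zero. So the nonpositive function $\rho-\rho(x_0)$ has mean zero under $q(y\mid x_0)$. Thus $\rho$ is constant, and hence zero.

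This shows that $\mu_q=\mu_p$ for every good $p$. By Lemma~\ref{lem:flow}, reweightings are tangent.

\emph{Step 2: $SV=0$.} Let $g$ be a bump at any $x_0$, and let $t\ne0$ be small. Then $R$ is also a normal at $u+t(g(x)+g(y))$. Mark objects there by $\varepsilon$. We have $K_\varepsilon\to K$ and $\Pi_\varepsilon\to\Pi$ in operator norm on $C(\X)$. For $f\in V$, the function
\[
S_\varepsilon\Pi_\varepsilon f=(\mu/\mu_\varepsilon)\,\sR\,\Pi_\varepsilon f
\]
tends to $Sf$ in $L^1$, and its value at $x_0$ tends to $e^{-t}Sf(x_0)$. By Lemma~\ref{lem:first}(a) it is fixed by $\Pi_\varepsilon$, so it also converges uniformly to $\Pi Sf=Sf$. Hence $Sf(x_0)=0$.

\emph{Step 3: $R=0$.} By Step 2, $\lambda_1$ is simple for $q$, and Lemma~\ref{lem:test} applies with two different values of $\alpha$. Subtracting the two identities shows that $m'(s)\,Sh(x_0)$ is constant in $s$ near $0$. The function $m'$ is positive and analytic on $\bbR$. It is not constant, because $m$ is bounded. So $Sh(x_0)=0$ for all $x_0$ and all continuous $h\perp V$. Together with Steps 1 and 2, this gives $\sR=0$, that is, $p=q$.

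Thus $D$ vanishes at every good $p$. By continuity, it vanishes on $\calU$.
\end{proof}

\begin{remark}
The obstruction is local. Let $q_0\in\calM\cap\calG_k$. Suppose that on a ball $\calO\subset\calG_k$ around $q_0$ there is a continuous choice of MLE $\pi(p)\in\calG_k$ with $V(\pi(p))=V(p)$. Since $\pi$ fixes $\calM\cap\calO$, the theorem applies to $\calU=\calO\cap\pi^{-1}(\calO)$. So $\calM$ contains every density near $q_0$.
\end{remark}

\section{Beyond Covariance Regularizers}\label{sec:general}

We now let the regularizer depend on the whole law $\nu$ of $f(x)$. Since $\E\|f(x)\|^2$ is a function of $\nu$, any such loss can be rescaled to
\begin{equation}\label{eq:gen}
\calL(f)=-\tfrac12\E_p[f(x)\cdot f(y)]+\Omega(\nu).
\end{equation}
This includes \eqref{eq:nce} after minimizing over $b$, because by Jensen's inequality $b$ may be taken to be a function of $f$.

We assume that $\Omega$ has a first variation $U_\nu(z)$ and a symmetric second variation $W_\nu(z,z')$. They are smooth in $z,z'$, and on compact sets they and their derivatives are jointly continuous in $(\nu,z,z')$, with the weak topology on $\nu$. Put $H=\nabla U_\nu$. A critical point $F$ of \eqref{eq:gen} satisfies
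\begin{equation}\label{eq:el}
K_pF=H\circ F .
\end{equation}
The Hessian there is the self-adjoint operator
\begin{gather*}
Jw=H'(F)\,w-K_pw+(\nabla\zeta_w)\circ F,\\
\zeta_w(z)=\E_{y\sim\mu_p}\big[\nabla_2W_\nu(z,F(y))\cdot w(y)\big].
\end{gather*}
A \emph{nondegenerate solution} on an open set $\calU\subset\calP$ is a smooth map $p\mapsto F_p\in C(\X,\bbR^k)$ of critical points such that $\operatorname{Cov}F\succ0$, $H'(F(x))\succ0$ for all $x$, and $J$ is invertible on $C(\X,\bbR^k)$. If the loss is invariant under translations or rotations, we first add a quadratic penalty on the mean or on the off-diagonal covariances. This selects representatives among the minimizers without changing $H$ there. It removes the null directions due to these symmetries when the covariance has distinct eigenvalues.

We also ask the model to fit the input marginal. This is automatic when the model is closed under reweighting, as \eqref{eq:rc} is. It corresponds to leaving the distribution of the covariates free in regression.

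\begin{theorem}\label{thm:nce}
Let $F$ be a nondegenerate solution, and let $\calM$ recover $p\mapsto(F_p,\mu_p)$ on $\calU$. For every $p\in\calU\setminus\calM$, there are a symmetric matrix $A\succ0$ and a continuous function $b$ such that
\begin{equation}\label{eq:softmax}
H(z)=\frac{\int z'\,e^{z\cdot A^{-1}z'+b(z')}\,d\nu(z')}{\int e^{z\cdot A^{-1}z'+b(z')}\,d\nu(z')}
\end{equation}
on a neighborhood of $F_p(\X)$. Moreover, $(A^{-1/2}F_p,\,b\circ F_p)$ is a critical point of the InfoNCE loss \eqref{eq:nce} for $p$.
\end{theorem}

\begin{proof}
\emph{Step 1: two identities for normals.} An MLE $q$ has the same $F$, $\mu$ and $\nu$ as its data density $p$. So $K_qF=K_pF$ by \eqref{eq:el}. By Lemma~\ref{lem:flow}, reweightings are tangent, and so are the fields
\[
Z_h=h(x)\cdot F(y)+h(y)\cdot F(x),\qquad h\in C(\X,\bbR^k).
\]
Put $e(x,y)=F(y)-H(F(x))$. Differentiating \eqref{eq:el} in a direction $\xi$ gives
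\[
J\,\delta F(x)=\E_x[\xi e]-\int\nabla_1W_\nu(F(x),F(y))\,\delta\mu(y)\,dy .
\]
Let $w=J^{-1}\sR h$ and $\zeta=\zeta_w-\int\zeta_w\,d\nu$. Then $\int R\,DZ_h[\xi]=2\ip{w}{J\,\delta F}=\E_q[\xi\eta]$, where
\begin{align*}
\eta(x,y)={}&w(x)\cdot e(x,y)+w(y)\cdot e(y,x)\\
&-\zeta(F(x))-\zeta(F(y)).
\end{align*}
So $Z_h$ is admissible and $DZ_h^*R=q\eta$. Write $\delta_hF$ for the derivative of $F$ along $Z_h$. Let $R$ be a normal, and apply Lemma~\ref{lem:normal}(c) to $Z_h$, first with a reweighting and then with $Z_g$. For all $x$ we obtain
\begin{equation}\label{eq:two}
\E_x\eta=0,\qquad \E_x[F(y)\,\eta]=\sR\,\delta_hF(x).
\end{equation}

\emph{Step 2: moving one input.} Fix $x_0$, a bump $g$ at $x_0$ and a small $s\in\bbR^k$. Transport $(u,R)$ along $Z_{gs}$ for unit time. Then add $t(g(x)+g(y))$ with $t=-\log\E_{x_0}e^{s\cdot F}$, which restores $\mu(x_0)$ in the limit. We call this a \emph{move}, and mark its endpoint by $\varepsilon$. It changes $u$ by $O(|s|)$ in supremum norm, uniformly in $\varepsilon$, and it takes nonzero normals to nonzero normals.

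The operator $J^{-1}$ is locally uniformly bounded on continuous functions and, by self-adjointness, in $L^1$. Hence $u$ and $F$ change by $o(1)$ in $L^1$ during the move, and $\nu_\varepsilon\to\nu$. Since $\sR g\to0$ uniformly, $R_\varepsilon\to R$ uniformly. The identity
\[
J_\varepsilon(w_\varepsilon-w)=(\sR_\varepsilon-\sR)h+(J-J_\varepsilon)w
\]
gives $w_\varepsilon\to w$ in $L^1$. The same argument applies to $\delta_hF$.

At each fixed $x\neq x_0$, the conditional distribution converges to the original one. At $x_0$ it converges to the density proportional to $q(x_0,y)e^{s\cdot F(y)}$. Write $\E^s$ for expectation under this density, and $m(s),\Sigma(s)$ for the mean and covariance of $F$ under it. By \eqref{eq:el} and local invertibility of $H$, we get $F_\varepsilon(x)\to F(x)$ for $x\ne x_0$, and $F_\varepsilon(x_0)\to z(s)$, where $H(z(s))=m(s)$ and $z(0)=F(x_0)$. The Jacobian
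\[
A(s)=z'(s)=H'(z(s))^{-1}\Sigma(s)
\]
is invertible. Put $c=\sR h(x_0)$. The equation $Jw=\sR h$ at $x_0$ shows that $w_\varepsilon(x_0)\to w^s$, where
\[
H'(z)\,w^s=c+\E^sw-\nabla\zeta(z),\qquad z=z(s).
\]
So the row of $\eta_\varepsilon$ at $x_0$ converges boundedly in $L^1$ to
\begin{align*}
\eta^s(y)={}&w^s\cdot(F(y)-m)+w(y)\cdot\big(z-H(F(y))\big)\\
&-\zeta(z)-\zeta(F(y)).
\end{align*}
In the limit, \eqref{eq:two} becomes $\E^s\eta^s=0$ and $\E^s[F\eta^s]=\sR\,\delta_hF(x_0)$. The first term of $\eta^s$ has mean zero. Differentiating the mean of the remaining terms in $s$ gives
\[
0=\E^s[F\eta^s]-\Sigma w^s+A(s)^\top\big(\E^sw-\nabla\zeta(z)\big).
\]
Since $A(s)^\top H'(z)=\Sigma$, we conclude that
\begin{equation}\label{eq:lin}
A(s)^\top c=\E^s[F\eta^s]=\sR\,\delta_hF(x_0).
\end{equation}
In particular, $c\cdot z(s)$ is affine in $s$.

Write $A_x$ for $A(0)$ at the input $x$. By Lemma~\ref{lem:normal}(c), $\ip{h'}{\sR\,\delta_hF}$ is symmetric in $h$ and $h'$. By \eqref{eq:lin} it equals $\int R(x,y)\,h'(x)\cdot A_x^\top h(y)$. Hence every normal satisfies
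\begin{equation}\label{eq:supp}
R(x,y)\,(A_x^\top-A_y)=0 .
\end{equation}

\emph{Step 3: vanishing spreads.} Let $\calO\subset\tM$ be relatively open, and let $O_1,O_2\subset\X$ be nonempty and open. Suppose that at every point of $\calO$, all normals vanish on $O_1\times O_2$ and $F(O_2)$ affinely spans $\bbR^k$. We claim that these normals vanish on $O_1\times\X$.

Transport along $Z_h$ has derivative $-q\eta$, so $\eta$ also vanishes on $O_1\times O_2$ throughout $\calO$. For $x_0\in O_1$ and small $s$, it follows that $\eta^s=0$ on $O_2$. Evaluate this at $k+1$ points with affinely independent images. We find that $w^s$ and $w^s\cdot m+\zeta(z)$ are affine functions of $z(s)$. Therefore
\[
\eta^s(y)=z(s)\cdot\beta(y)+\gamma(y)
\]
on all of $\X$, with continuous $\beta,\gamma$ that do not depend on $s$. Differentiating $\E^s\eta^s=0$ and using \eqref{eq:lin} gives $\E^s\beta=-c$. Hence $c\cdot z(s)=\E^s\gamma$. The left side is affine in $s$, while the right side is bounded and analytic on $\bbR^k$. So $A(s)^\top c=0$, and thus $\sR h(x_0)=0$ for all $h$. This proves the claim.

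\emph{Step 4: $A$ is constant.} Suppose $u$ carries a nonzero normal and $A_x^\top\ne A_y$ for some $x,y$. By continuity and \eqref{eq:supp}, all normals on a neighborhood $\calO$ of $u$ vanish on some $O_1\times O_2$. A move shifts the embedding of one input in any chosen direction and changes that of any other fixed input by $o(1)$. After finitely many small moves, we therefore reach a point of $\calO$ with a nonzero normal at which $F(O_1)$ and $F(O_2)$ both affinely span $\bbR^k$. Shrink $\calO$ around this point. By Step 3, all normals vanish on $O_1\times\X$, and by symmetry on $\X\times O_1$. By Step 3 again they vanish everywhere, a contradiction.

So wherever there is a nonzero normal, $A_x$ is one symmetric matrix $A$ for all $x$. It is positive definite, being a symmetric product of two positive definite matrices.

\emph{Step 5: conclusion.} Let $p\in\calU\setminus\calM$ have MLE $q$. Then $p-q$ is a nonzero normal. Step 4 applies at $\log q$ and also at the endpoint of every move from it. Letting $\varepsilon\to0$ gives $A(s)=A$. So for each $x_0$ and small $s$,
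\begin{equation}\label{eq:tilt}
H(F(x_0)+As)=\E^sF .
\end{equation}
Let $\pi_x$ be the law of $F(y)$ given $x$ under $q$, multiplied by the function $z'\mapsto e^{-F(x)\cdot A^{-1}z'}$. By \eqref{eq:tilt},
\[
H(z)=A\,\nabla_z\log\int e^{z\cdot A^{-1}z'}d\pi_x(z')
\]
for $z$ near $F(x)$. For nearby inputs these neighborhoods overlap, so the measures $\pi_x$ are proportional, by uniqueness of Laplace transforms. Since $\X$ is connected, they are all proportional to one measure $\pi$.

The joint law of $F(x)$ and $F(y)$ under $q$ is thus $e^{z\cdot A^{-1}z'}d\nu(z)\,d\pi(z')/\Lambda(z)$, with a continuous normalizer $\Lambda$. It is symmetric, so $\pi$ is proportional to $\nu/\Lambda$. Its density with respect to $\nu\otimes\nu$ is therefore $e^{z\cdot A^{-1}z'+b(z)+b(z')}$, where $b=-\log\Lambda$ up to a constant. This proves \eqref{eq:softmax}.

Finally, put $f=A^{-1/2}F$ and
\[
\tilde p(x,y)=\mu(x)\mu(y)\,e^{f(x)\cdot f(y)+b(F(x))+b(F(y))}.
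\]
Then $\mu_{\tilde p}=\mu_p$ and $K_{\tilde p}F=H\circ F=K_pF$. The first variation of \eqref{eq:nce} at $(f,b\circ F)$ is the integral of $\tilde p-p$ against $\delta f(x)\cdot f(y)+f(x)\cdot\delta f(y)+\delta b(y)$, which therefore vanishes.
\end{proof}

The right side of \eqref{eq:softmax} is analytic and bounded on $\bbR^k$. This gives a simple test.

\begin{corollary}
In the setting of Theorem~\ref{thm:nce}, suppose that for every $p\in\calU$ the map $H$ is real-analytic and unbounded on $\bbR^k$. Then $\calM$ contains all of $\calU$.
\end{corollary}

For example, combine the squared alignment loss with a Gaussian-kernel discrepancy between $\nu$ and a target law, or with a characteristic-function penalty as in LeJEPA \cite{lejepa}. Then $H(z)$ is $z$ plus a bounded analytic term, and the corollary applies to every nondegenerate solution.

\section{Related Work}

\emph{Probabilistic interpretations of SSL.} The closest work is \cite{source}, whose question we take up. Its positive result concerns linear encoders and is consistent with ours. Zimmermann et al.\ \cite{zimmermann} prove that contrastive learning identifies the latent variables when the data follow a given model. Bizeul et al.\ \cite{bizeul} relate SSL losses to an evidence lower bound. Aitchison and Ganev \cite{aitchison} identify InfoNCE with the likelihood of a model whose definition uses the data marginal. Mikulasch and Zenke \cite{ldm} derive many losses from distribution matching in latent space, which is maximum likelihood for encoders that are invertible on the data. They reach VICReg through a Gaussian entropy estimate and a Taylor expansion. Theorem~\ref{thm:main} shows that, in our setting, no unsaturated model can make such a derivation exact. We know of no earlier impossibility or uniqueness theorem of this kind.

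\emph{Spectral methods and likelihood.} Spectral embeddings have probabilistic interpretations through Gaussian fields on the sample graph \cite{lawrence}. These do not model independent positive pairs. For contingency tables, correspondence analysis is known to approximate the MLE of the association model without equaling it \cite{goodman,fithian}. That comparison concerns one model, whereas Theorem~\ref{thm:main} concerns all of them.

\emph{Origins of the tools.} Characterizing a model by its MLE goes back to Gauss; see \cite{duerinckx}. The convexity used in Lemma~\ref{lem:first} is that of logarithmic Voronoi cells \cite{alexandr}. Lemma~\ref{lem:flow} is a Kullback--Leibler version of Bony's invariance theorem \cite{bony}, and flows along influence functions appear in targeted learning \cite{vdl}. Lemma~\ref{lem:normal} is the standard adjoint and bracket calculus of control theory \cite{agrachev}.

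\section{Discussion and Open Questions}

With an unrestricted encoder, reconstruction and InfoNCE with an offset each fit a small statistical model. Covariance-regularized SSL does not: it estimates a functional of the data distribution that no unsaturated model reproduces. A likelihood-based treatment must therefore leave the distribution unrestricted, or accept a different representation for some data distributions, however large the sample.

Our theorems concern exchangeable pairs with positive continuous densities on a cube, and they require the MLE to exist within $\calU$. They do not cover stop-gradient methods, embeddings constrained to a sphere, or the batch-normalized form of Barlow Twins. Two further questions remain.

\textbf{Finite networks.} Linear encoders admit finite-dimensional models, and unrestricted encoders admit only the saturated one. Does a network of fixed width already force an infinite-dimensional model?

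\textbf{The input marginal.} In Theorem~\ref{thm:main} we proved that the model must fit the marginal, while in Theorem~\ref{thm:nce} we assumed it. Are there further likelihood losses once that assumption is dropped?

\end{document}
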